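\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}

\title[Optimal transport between convex polygons]{A Schwarz--Christoffel formula for optimal transport between convex polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the quadratic optimal transport problem between the uniform distributions on two arbitrary convex polygons, in the sense in which the Schwarz--Christoffel formula solves the conformal mapping problem. The Hessian of the Brenier potential is a holomorphic map into the hyperbolic plane, with boundary values on geodesics that are read off from the edges. The optimal map is recovered from it by an explicit integral, or equivalently from a Fuchsian equation, and only finitely many constants remain to be found. No accessory parameters remain for a triangle and any affine image of it, or for a square and any rotation of it. For a regular $n$-gon rotated by $\pi/n$, we give both the map and the Wasserstein distance in hypergeometric closed form.
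\end{abstract}

\maketitle

\section{Introduction}

Manifold learning in Wasserstein space starts from the distances between transformed copies of a template measure \cite{wassmap,negrini}. These distances are known for translations and positive dilations, and for all affine images of Gaussian and elliptically contoured distributions \cite{dowson,gelbrich}. In each of these cases the optimal map is itself affine; see \cite{taskesen} for a common framework. For other templates even a rotation is difficult. Hamm and Korzeniowski \cite{hk} evaluate the mean--covariance lower bound for planar rotations and compare it with the true distance for squares and rectangles, which they compute by linear programming. For the centered square the bound is zero at every angle. Their examples raise a basic question: what is the optimal map from a square, or any convex polygon, to a rotated or affinely transformed copy?

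We answer this question for any two convex polygons. If they have equal area and $N$ vertices in total, and the optimal map is not affine, then it sends $z+\overline w$ to $z-\overline w$, where $z$ and $w$ are the functions on the unit disc given by
\[
z=\int\sqrt{\frac{B}{A\,g'}}\,d\zeta,\qquad w=\int g\,\sqrt{\frac{B}{A\,g'}}\,d\zeta .
\]
Here $A$ is a polynomial with one zero on the unit circle for each vertex, and $B$ is a polynomial of degree at most $N-6$. The function $g$ is holomorphic and maps the arcs between the zeros of $A$ into hyperbolic geodesics determined by the directions of the edges (Theorem \ref{THM:Main}). We also prove a converse (Theorem \ref{THM:Converse}). As with the classical Schwarz--Christoffel formula, a general pair of polygons leaves finitely many constants to be determined implicitly.

For the simplest templates we determine these constants. For any two triangles, and for a square rotated through any angle, $g$ comes from the Riemann map onto an explicit hyperbolic polygon. For parallelograms, one point of that polygon remains to be chosen (Theorem \ref{THM:Affine}). One consequence is a threshold: the optimal map from an equilateral triangle to its rotation by $\theta\in(0,\frac\pi3]$ sends vertices to vertices exactly when $\theta\le\frac\pi6$. For a regular $n$-gon rotated by $\pi/n$, the Wasserstein distance is an explicit hypergeometric series (Theorem \ref{THM:Regular}). To our knowledge, no non-affine optimal map between convex polygons has been written down before.

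Two ingredients of the method are classical. The first is the holomorphic representation of solutions of $\det D^2u=1$, which goes back at least to J\"orgens \cite{jorgens}. Wolfson \cite{wolfson} used holomorphic discs to study the transport boundary condition on smooth domains. Rakshit and Sen \cite{rakshit} recently used holomorphic generating functions to construct explicit optimal maps, for instance from an elliptical annulus to an ellipse. The second is the passage, by Schwarz reflection, from piecewise linear boundary conditions to a Fuchsian equation. This is familiar from the Plateau problem for polygons \cite{garnier} and from groundwater flow \cite{pk}.

Earlier work that covers polygons concerns regularity. Savin and Yu \cite{savinyu} show that the optimal map between convex planar domains is H\"older continuous with every exponent less than $1$. Collins and Tong \cite{collinstong} characterize pointwise $C^{1,1}$ regularity of the potential for polygons. As a by-product of our formula, we find that the sharp modulus of continuity for polygons is $t\log(1/t)$ (Corollary \ref{COR:Regularity}).

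\subsection{Notation and definitions}

We identify $\R^2$ with $\CC$ and write $a\cdot b=\re(\bar ab)$ and $a\wedge b=\im(\bar ab)$. Polygons are open, bounded and convex, their edges are oriented counterclockwise, and $|P|$ is the area of $P$. For random vectors $X,Y$, the distance $W_2(X,Y)$ is the minimum of $(\E|X-Y|^2)^{1/2}$ over all couplings. Throughout, $X$ and $Y$ are uniform on polygons $P$ and $Q$. There is no loss in taking $|P|=|Q|$: if $T$ is the optimal map onto $Q$, then $sT+b$ is the optimal map onto $sQ+b$ for $s>0$.

The unit disc $\D$ carries the hyperbolic metric, and geodesics are understood to be complete. For $\omega\in\D$, the real-linear map $K_\omega v=\overline{\omega v}$ is symmetric with eigenvalues $\pm|\omega|$. Therefore
\[
H_\omega=(I-K_\omega)(I+K_\omega)^{-1},\qquad \|H_\omega\|=\frac{1+|\omega|}{1-|\omega|},
\]
defines a bijection from $\D$ onto the symmetric positive definite matrices of determinant $1$.

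For vectors $\tau,\sigma$ with $\tau\cdot\sigma>0$, put
\[
m_{\tau,\sigma}(\omega)=\frac{\bar\tau-\tau\omega}{\bar\sigma+\sigma\omega}.
\]
This M\"obius map is imaginary on the unit circle and has positive real part at $0$, so it maps $\D$ onto the right half-plane. Hence
\[
\ell(\tau,\sigma):=m_{\tau,\sigma}^{-1}\big((0,\infty)\big)
\]
is the geodesic with endpoints $\bar\tau/\tau$ and $-\bar\sigma/\sigma$. It consists of those $\omega$ for which $H_\omega\tau$ is parallel to $\sigma$.

\subsection{Optimal maps and harmonic maps}

We use the following two results, along with standard facts on conformal maps and hypergeometric series.

\begin{theorem}[\cite{brenier,caff1,caff2}]\label{THM:Brenier}
Let $P,Q$ be bounded convex planar domains of equal area. There is exactly one area-preserving map $T:P\to Q$ of the form $T=\nabla u$ with $u$ convex, and $(X,T(X))$ is the optimal coupling. The function $u$ is smooth in $P$ with $\det D^2u=1$, and $T$ extends to a homeomorphism $\overline P\to\overline Q$.
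\end{theorem}

\begin{theorem}[Rad\'o--Kneser--Choquet, {\cite[Chapter 3]{duren}}]\label{THM:RKC}
The harmonic extension of a homeomorphism from $\partial\D$ onto the boundary of a bounded convex domain is a diffeomorphism from $\D$ onto that domain.
\end{theorem}

\section{Optimal maps between convex polygons}

\subsection{Holomorphic parametrizations}

A \textit{holomorphic parametrization} of $(P,Q)$ is a pair of functions $z,w$, holomorphic on $\D$ and continuous on $\overline\D$, such that
\[
x=z+\overline w\qquad\text{and}\qquad y=z-\overline w
\]
restrict to orientation-preserving homeomorphisms from $\partial\D$ onto $\partial P$ and $\partial Q$, respectively. We always write $g=w'/z'$. The next proposition is a global form of the classical representation mentioned above.

\begin{proposition}\label{PROP:Param}
A holomorphic parametrization exists if and only if $|P|=|Q|$, and it is unique up to automorphisms of $\D$. It satisfies $|w'|<|z'|$ on $\D$, and
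\[
T\circ x=y,\qquad DT\circ x=H_g .
\]
If $wz'=\sum\alpha_j\zeta^j$ and $ww'=\sum\beta_j\zeta^j$, then
\begin{equation}\label{EQN:W2}
W_2(X,Y)^2=\frac4{|P|}\int_\D|w|^2\left(|z'|^2-|w'|^2\right)=\frac{4\pi}{|P|}\sum_{j\ge0}\frac{|\alpha_j|^2-|\beta_j|^2}{j+1}.
\end{equation}
\end{proposition}

\begin{proof}
Given a parametrization, Theorem \ref{THM:RKC} shows that $x$ and $y$ are diffeomorphisms onto $P$ and $Q$. Both have Jacobian $|z'|^2-|w'|^2>0$, so $|P|=|Q|$. Since $dx=(I+K_g)dz$ and $dy=(I-K_g)dz$, the derivative of $y\circ x^{-1}$ is $H_g$. Thus $y\circ x^{-1}$ is an area-preserving gradient of a convex function, and so equals $T$.

Conversely, let $|P|=|Q|$ and $Z=\frac12(I+T)$. Monotonicity of $T$ gives $(Z(p)-Z(q))\cdot(p-q)\ge\frac12|p-q|^2$. Hence $Z$ is a homeomorphism of $\overline P$ onto the closure of a Jordan domain, and an orientation-preserving diffeomorphism inside. Where $DT=H_\omega$, the map $\frac12(I-T)\circ Z^{-1}$ has derivative $(I-H_\omega)(I+H_\omega)^{-1}=K_\omega$, so this map is antiholomorphic. Let $z$ be a conformal map of $\D$ onto $Z(P)$, which extends to a homeomorphism of the closures, and put $\overline w=\frac12(I-T)\circ Z^{-1}\circ z$. This is a holomorphic parametrization. In any parametrization $z=Z\circ x$ is conformal onto $Z(P)$, which proves uniqueness.

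Finally, \eqref{EQN:W2} follows from $|x-y|=2|w|$ and Parseval's identity, as $\int_\D|z'|^2=|Z(P)|$ is finite.
\end{proof}

\subsection{Edges and vertices}

A \textit{prevertex} of $P$ is a point of $\partial\D$ that $x$ sends to a vertex of $P$. Prevertices of $Q$ are defined in the same way using $y$. A prevertex is \textit{double} if it is of both kinds, and \textit{simple} otherwise. The prevertices cut $\partial\D$ into open \textit{arcs}. On each arc, $x$ and $y$ run along one edge of $P$ and one edge of $Q$, and we call these edges \textit{matched}.

Near a point of $\partial\D$ we use a \textit{boundary coordinate} $\xi$, that is, a M\"obius coordinate in which $\D$ is the upper half-plane and the point is $0$. In local computations, primes refer to $\xi$. The function $g$ and the cubic differential
\[
\Xi=(z'w''-z''w')\,d\zeta^3=(dz)^2\,dg
\]
do not depend on the coordinate. For vectors $\tau,\sigma$, define the holomorphic functions
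\begin{equation}\label{EQN:EF}
E_\sigma=\bar\sigma z+\sigma w=\sigma\cdot x+i\,\sigma\wedge y,\qquad
F_\tau=\bar\tau z-\tau w=\tau\cdot y+i\,\tau\wedge x .
\end{equation}
The matrix $S$ taking $(z,w)$ to $(E_\sigma,F_\tau)$ has the real determinant $-2\,\tau\cdot\sigma$. If $\tau\cdot\sigma>0$, then
\begin{equation}\label{EQN:Ratio}
\frac{F_\tau'}{E_\sigma'}=m_{\tau,\sigma}(g),\qquad
(E_\sigma')^2\left(\frac{F_\tau'}{E_\sigma'}\right)'=-2(\tau\cdot\sigma)(z'w''-z''w').
\end{equation}

\begin{proposition}\label{PROP:Edge}
Suppose that edges with directions $\tau$ and $\sigma$ are matched on an arc. Then $\tau\cdot\sigma>0$, and $z,w,g$ continue analytically across the arc. On the arc we have $z'\ne0$ and $g\in\ell(\tau,\sigma)$, and $\Xi$ is real.
\end{proposition}

\begin{proof}
The nonconstant harmonic function $\im F_\tau=\tau\wedge x$ attains its minimum over $\overline\D$ on the whole preimage of the edge of $P$. By reflection and Hopf's lemma, $F_\tau$ is holomorphic across the interior of that preimage, and $F_\tau'>0$ there in a boundary coordinate. The same holds for $E_\sigma$ and the edge of $Q$.

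Monotonicity of $T$ gives $\tau\cdot\sigma\ge0$. If $\tau\cdot\sigma=0$, then $\re F_\tau=\tau\cdot y$ would be constant on the arc, contradicting $F_\tau'>0$. So $S$ is invertible. The remaining claims follow from \eqref{EQN:Ratio} and $E_\sigma'=(\bar\sigma+\sigma g)z'$.
\end{proof}

The behavior of $g$ at a prevertex is given by the next lemma. It is a version of the classification of isolated singularities of hyperbolic metrics \cite{heins}.

\begin{lemma}\label{LEM:Local}
Let $g$ be a nonconstant holomorphic map from $\{|\xi|<\delta,\ \im\xi>0\}$ to $\D$. Suppose that it extends continuously to $(-\delta,0)$ and $(0,\delta)$, and maps them into geodesics $\ell_-$ and $\ell_+$. Then one of the following holds, with $\eta$ holomorphic at $0$.
\begin{enumerate}[(a)]
\item There are a point $\omega_0\in\ell_-\cap\ell_+$ and an automorphism $M$ of $\D$ with $M(\omega_0)=0$ such that $M\circ g=\xi^\nu\eta(\xi)$. Here $\nu>0$, $\eta(0)\ne0$, and $\eta$ is real on the real axis.
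\item The geodesics have exactly one common endpoint. If $M$ maps $\D$ conformally onto the right half-plane and sends this endpoint to $\infty$, then $M\circ g=-\kappa\log\xi+\eta(\xi)$ with $\kappa>0$. The images $M\ell_\pm$ are horizontal, at heights $s_\pm$ with $s_+-s_-=\pi\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that the geodesics have a common point in $\D$. Choose $M$ so that $M\ell_+=(-1,1)$ and $M\ell_-=e^{i\pi\alpha}(-1,1)$ with $0\le\alpha<1$. The function $\xi^{-\alpha}M\circ g$ is real on both intervals and is $O(|\xi|^{-\alpha})$. By reflection it is holomorphic at $0$, which gives (a) when $\alpha>0$. When $\alpha=0$, the maximum principle gives $g(0)\in\ell_+$, and we recenter $M$ at $g(0)$.

Suppose next that the geodesics are disjoint in $\D$. If they share an endpoint, take $M$ as in (b). If not, let $M$ map $\D$ conformally onto the strip $\{0<\re<1\}$, sending their common perpendicular to the center line. In both cases $M\ell_\pm$ are horizontal, at heights $s_+\ne s_-$. Put $\kappa=(s_+-s_-)/\pi$ and $\eta=M\circ g+\kappa\log\xi$. Then $\im\eta=s_+$ on both intervals, so $\eta$ extends by reflection to the punctured disc, with $\re\eta\ge\kappa\log|\xi|$. Thus $e^{-\eta}$ is meromorphic at $0$. It has a single-valued logarithm, so it has no zero or pole there, and $\eta$ is holomorphic at $0$. It follows that $\re(M\circ g)$ is unbounded. This excludes the strip, and in the half-plane it forces $\kappa>0$.
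\end{proof}

\subsection{The Schwarz--Christoffel formula}

Let $N$ be the total number of vertices of $P$ and $Q$. List the prevertices as $\zeta_1,\dots,\zeta_N$, with double prevertices listed twice, and put
\[
A(\zeta)=\prod_{k=1}^N(\zeta-\zeta_k).
\]

\begin{theorem}\label{THM:Main}
Let $P,Q$ be convex polygons of equal area whose optimal map $T$ is not affine. Then $T(z+\overline w)=z-\overline w$, where
\begin{equation}\label{EQN:SC}
z=\int\sqrt{\frac{B}{A\,g'}}\,d\zeta,\qquad w=\int g\,\sqrt{\frac{B}{A\,g'}}\,d\zeta,
\end{equation}
and the following hold.
\begin{enumerate}[(i)]
\item The holomorphic map $g:\D\to\D$ sends each arc into the geodesic $\ell(\tau,\sigma)$ of the edges matched on it. At a simple prevertex of $P$, case (b) of Lemma \ref{LEM:Local} holds with endpoint $-\bar\sigma/\sigma$. At a simple prevertex of $Q$, it holds with endpoint $\bar\tau/\tau$.
\item $B$ is a nonzero polynomial of degree at most $N-6$ which does not vanish at any simple prevertex, and $\Xi=B\,d\zeta^3/A$.
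\item There is a polynomial $V$ of degree at most $2N-8$ such that $z'$ and $w'$ form a basis of solutions of the Fuchsian equation
\begin{equation}\label{EQN:ODE}
AB\,f''+(A'B-AB')f'+Vf=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take the parametrization of Proposition \ref{PROP:Param}. Since $T$ is not affine, $g$ is not constant. Adjacent edges of a polygon are not parallel, so the two geodesics at a simple prevertex share exactly the endpoint stated in (i). Thus (i) follows from Proposition \ref{PROP:Edge} and Lemma \ref{LEM:Local}.

Consider the Wronskians
\[
U_1=z'w''-z''w'=(z')^2g',\qquad U_2=z''w'''-z'''w''
\]
in the coordinate $\zeta$. Reflecting $E_\sigma$ and $F_\tau$ across an arc continues the column vector $(z,w)$ to $1<|\zeta|\le\infty$ as
\begin{equation}\label{EQN:Reflect}
S^{-1}\overline S\;\overline{(z,w)(1/\bar\zeta)}+\text{constant}.
\end{equation}
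The matrix $S^{-1}\overline S$ depends on the arc, but its determinant is always $1$ because $\det S$ is real. Hence the continuations of $U_1$ and $U_2$ do not depend on the arc, and both functions are single-valued and holomorphic on $\CC\setminus\{\zeta_k\}$.

At infinity, after a linear change and subtraction of constants, the two components of \eqref{EQN:Reflect} are $O(\zeta^{-1})$ and $O(\zeta^{-2})$. This gives $U_1=O(\zeta^{-6})$ and $U_2=O(\zeta^{-8})$.

Now let $\zeta\to\zeta_k$ and put $d=|\zeta-\zeta_k|$. The disc of radius $d/2$ about $\zeta$ meets at most one arc. The continuation across either arc adjacent to $\zeta_k$ is continuous at $\zeta_k$. Cauchy's estimates therefore give
\begin{equation}\label{EQN:Cauchy}
z^{(j)}(\zeta),\ w^{(j)}(\zeta)=o(d^{-j}),\qquad j\ge1 .
\end{equation}
So $U_1=o(d^{-3})$ and $U_2=o(d^{-5})$, and they have poles of order at most $2$ and $4$ at $\zeta_k$.

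If $\zeta_k$ is a simple prevertex of $P$, then $E_\sigma$ is holomorphic at $\zeta_k$ with nonzero derivative, by the proof of Proposition \ref{PROP:Edge}. Since $U_2$ is a constant multiple of $E_\sigma''F_\tau'''-E_\sigma'''F_\tau''=o(d^{-3})$, its pole has order at most $2$. By (i) we have $F_\tau'/E_\sigma'=-\kappa\log\xi+\eta$, so \eqref{EQN:Ratio} shows that $U_1$ has a pole of order exactly $1$. At a simple prevertex of $Q$, exchange $E_\sigma$ and $F_\tau$.

It follows that $B=AU_1$ and $V=A^2U_2$ are polynomials of the stated degrees. This proves (ii), and $(z')^2g'=B/A$ gives \eqref{EQN:SC}. Expanding the Wronskian of $f,z',w'$ shows that $z'$ and $w'$ solve $U_1f''-U_1'f'+U_2f=0$, and multiplying by $A^2$ gives \eqref{EQN:ODE}. All singular points are regular, since the solutions are holomorphic away from the $\zeta_k$ and satisfy \eqref{EQN:Cauchy} there.
\end{proof}

\begin{remark}
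Theorem \ref{THM:Main} reduces the transport problem to finitely many unknowns: the prevertices, the coefficients of $B$ and $V$, and the initial values of $z,w$. By Proposition \ref{PROP:Param}, any values for which $z,w$ are holomorphic on $\D$, continuous on $\overline\D$, and make $x,y$ trace out $\partial P,\partial Q$ give the optimal map. Up to automorphisms of $\D$, exactly one pair $z,w$ does so. The distance is then given by \eqref{EQN:W2}.
\end{remark}

\begin{corollary}\label{COR:Regularity}
Let $\Sigma\subset\partial P$ consist of the vertices of $P$ and the preimages under $T$ of the vertices of $Q$. Then $T$ is real analytic on $\overline P\setminus\Sigma$, and for some $C=C(P,Q)$,
\[
|T(p)-T(q)|\le C|p-q|\log\left(2+\frac1{|p-q|}\right),\qquad p\ne q\in\overline P .
\]
This order is attained at every vertex of $P$ that is not sent to a vertex of $Q$.
\end{corollary}

\begin{proof}
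We may assume that $T$ is not affine. Analyticity follows from Proposition \ref{PROP:Edge}. At a prevertex in case (a) of Lemma \ref{LEM:Local}, $\|H_g\|$ stays bounded. In case (b), put $\Lambda=\log(1/|\xi|)$. Then $\|H_g\|\asymp\Lambda$ and $|g'|\asymp|\xi|^{-1}\Lambda^{-2}$. As $\Xi$ has at most a double pole, $|z'|=O(|\xi|^{-1/2}\Lambda)$, and so $|x(\xi)-x(0)|=O(|\xi|^{1/3})$. Therefore $\|DT(p)\|\le C\log(2+1/\dist(p,\Sigma))$, and we integrate this along segments.

At a simple prevertex of $P$ we have $E_\sigma'\asymp1$ and $F_\tau'\asymp\Lambda$ for $\xi>0$. Hence $|x(\xi)-x(0)|\asymp\xi$ while $|y(\xi)-y(0)|\asymp\xi\Lambda$.
\end{proof}

\subsection{The converse}

Let $\zeta_1,\dots,\zeta_N$ be distinct points of $\partial\D$. Call a holomorphic map $g:\D\to\D$ an \textit{ideal polygon map} if it extends continuously to each open arc between these points and maps that arc into a geodesic, and if consecutive geodesics have exactly one common endpoint. By reflection and Lemma \ref{LEM:Local}, $g'$ has finitely many zeros in $\overline\D\setminus\{\zeta_k\}$. Let $\Delta_g$ be the divisor consisting of these zeros, with multiplicity, together with the reflections in $\partial\D$ of those that lie in $\D$.

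Suppose that $\deg\Delta_g=N-6$. Then there is a cubic differential $B\,d\zeta^3/A$ on the sphere with zeros $\Delta_g$ and simple poles at the $\zeta_k$. Its divisor is symmetric in $\partial\D$, so we may normalize it to be real on $\partial\D$.

\begin{theorem}\label{THM:Converse}
Let $g$ be an ideal polygon map with $\deg\Delta_g=N-6$, and let $A,B$ be as above. Then \eqref{EQN:SC} is a holomorphic parametrization of two convex polygons, with the $\zeta_k$ as simple prevertices, and so it gives the optimal map between them. Every optimal map between convex polygons of equal area that sends no vertex to a vertex arises in this way.
\end{theorem}

\begin{proof}
The last statement follows from Theorem \ref{THM:Main}, because $\Xi$ is real on $\partial\D$ and has a divisor of degree $-6$.

For the first statement, note that $B/(Ag')$ is holomorphic and nonzero on $\overline\D\setminus\{\zeta_k\}$, so $z$ and $w$ are well defined there. Since $|g|<1$, both $x$ and $y$ have nonzero speed along the arcs.

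Fix an arc, and write the endpoints of its geodesic as $\bar u/u$ and $\bar v/v$ with $|u|=|v|=1$. The M\"obius map $(\bar u-u\omega)/(\bar v-v\omega)$ is real on $\partial\D$ and sends these endpoints to $0$ and $\infty$. So $F_u'/F_v'$ is imaginary on the arc. In a boundary coordinate,
\[
(F_v')^2\,(F_u'/F_v')'=2i\,(u\wedge v)\,(z')^2g'
\]
is also imaginary, and hence $(F_v')^2$ is real. Thus one of the nonvanishing functions $F_u',F_v'$ is real along the arc and the other is imaginary. By \eqref{EQN:EF}, $x$ and $y$ both move along straight lines.

Next fix $\zeta_k$, and let $\bar v/v$ be the common endpoint of the two geodesics there. By Lemma \ref{LEM:Local},
\[
\psi:=\frac{E_v'}{F_v'}=\frac{\bar v+vg}{\bar v-vg}=-\kappa\log\xi+\eta(\xi).
\]
Since $(F_v')^2\psi'=2(z')^2g'$ has a simple pole, $F_v'$ is holomorphic and nonzero at $0$. In particular $z'$ and $w'$ grow only logarithmically, so $z$ and $w$ are continuous at $\zeta_k$. Moreover, $F_v'$ is either real on both sides of $0$ or imaginary on both sides. Multiplying $(z,w)$ by $i$ replaces $(x,y)$ by $(iy,ix)$, so it suffices to consider the real case. Then, along the boundary,
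\begin{equation}\label{EQN:Turn}
\frac{dx}{d\xi}=vF_v'\re\psi,\qquad \frac{dy}{d\xi}=vF_v'(1+is_\pm),\qquad z'=\tfrac12vF_v'(1+\psi).
\end{equation}
So $x$ continues straight on, while $y$ turns left through the angle $\arctan s_+-\arctan s_-\in(0,\pi)$.

The last identity in \eqref{EQN:Turn} also holds inside $\D$, and it shows that $\arg z'$ extends continuously to $\overline\D$. Hence the direction of $dz$ winds once as we go around $\partial\D$. The directions of $dx$ and $dy$ stay within an angle less than $\frac\pi2$ of it. This holds on the arcs because $|g|<1$, and during the turns by \eqref{EQN:Turn}. So $x$ and $y$ trace closed polygonal curves which turn only to the left, through $2\pi$ in total. Each therefore traverses the boundary of a convex polygon once, and Proposition \ref{PROP:Param} applies.
\end{proof}

\section{Applications to affine transformations}

\subsection{Triangles and parallelograms}

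Let $P$ be a triangle ($n=3$) or a parallelogram ($n=4$), and let $Q$ be an affine image of $P$ with the same area. Denote the edge vectors of $P$ and $Q$ by $\tau_i$ and $\sigma_i$, in counterclockwise order with indices modulo $n$, and put $G_{ij}=\tau_i\cdot\sigma_j$.

Let $L_k$ be the affine map that takes edge $i$ of $P$ to edge $i+k$ of $Q$ for every $i$. By Theorem \ref{THM:Brenier}, $T$ is affine exactly when some $L_k$ has a symmetric positive definite linear part, and then $T=L_k$. In this subsection we assume that this is not the case. The numbers
\[
c_k=G_{i+1,i+k}-G_{i,i+k+1}=(\tau_i\wedge\tau_{i+1})\curl L_k
\]
do not depend on $i$. They sum to zero, and $c_{k+2}=-c_k$ when $n=4$.

When $n=4$, we center both parallelograms at $0$. Then $T$ is odd by uniqueness, and we normalize $z(0)=0$, so that $z$ and $w$ are odd.

\begin{lemma}\label{LEM:Convex}
We have $B=b\zeta^{n-3}$ for a constant $b\ne0$, and $g(\zeta)=\chi(\zeta^{n-2})$. Here $\chi$ maps $\D$ conformally onto a convex hyperbolic polygon $\Pi$, possibly with ideal vertices, whose sides are the images of the arcs under $g$. Whenever case (a) of Lemma \ref{LEM:Local} occurs at a prevertex, $\nu<1$.
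\end{lemma}

\begin{proof}
For $n=3$ we have $N-6=0$. For $n=4$, the polynomial $B$ is odd and has degree at most $2$, and $g$ is even. This gives the stated forms of $B$ and $g$. Since $(z')^2g'=B/A$, the derivative $\chi'$ has no zeros in $\D$ or on the arcs. Case (a) can occur only at a double prevertex, where $\Xi$ has a pole of order exactly $2$. There
\begin{equation}\label{EQN:Corner}
z'\sim\text{const}\cdot\xi^{-(1+\nu)/2},
\end{equation}
and \eqref{EQN:Cauchy} forces $\nu<1$.

Remove from the closed domain of $\chi$ the points at which case (b) occurs, and pull back the hyperbolic metric by $\chi$. The resulting length space is locally compact, and it is complete because $|\chi|\to1$ at the removed points. Every point has a neighborhood that $\chi$ maps homeomorphically onto a convex set, namely a disc, a half-disc, or a sector of angle $\pi\nu<\pi$. Any two points are joined by a shortest path. By local convexity, $\chi$ maps this path to a geodesic segment of the same length. Hence $\chi$ is injective and its image is convex.
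\end{proof}

To identify $\Pi$, it remains to find out which edges are matched.

\begin{lemma}\label{LEM:Matching}
There is exactly one cyclic numbering of the edges of $Q$ for which $c_{-1}<0<c_0$. With this numbering, the matched pairs of edges are, in order, the pairs $(i,j)$ in the cyclic list
\begin{equation}\label{EQN:List}
(1,1),\ (2,1),\ (2,2),\ (3,2),\ \dots,\ (n,n),\ (1,n)
\end{equation}
for which $G_{ij}>0$. Each omitted pair corresponds to one double prevertex.
\end{lemma}

\begin{proof}
At most one index $k$ can satisfy $c_{k-1}<0<c_k$. This is clear for $n=3$, and follows from $c_{k+2}=-c_k$ for $n=4$. So it suffices to find one numbering with all the stated properties.

\textit{Step 1: the matched pairs lie in the list.} On an arc that matches $(i,j)$, let $s,t\in[0,1]$ be the affine parameters of $x,y$ along their edges. By \eqref{EQN:EF} and \eqref{EQN:Ratio},
\[
r:=\frac{dt}{ds}=m_{\tau_i,\sigma_j}(g),
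\]
and $r'$ has the sign of $-\Xi$. As $\Xi$ has no zeros on $\partial\D$, the function $r$ is strictly monotone, and we call the arc increasing or decreasing accordingly.

By Theorem \ref{THM:Main}(i), $r\to\infty$ on both sides of a simple prevertex of $P$. There we pass from an increasing arc to a decreasing one, and $i-j$ goes up by $1$. At a simple prevertex of $Q$ we have $r\to0$. There we pass from decreasing to increasing, and $i-j$ goes down by $1$. At a double prevertex $\Xi$ has a double pole, so neither the type of arc nor $i-j$ changes. We can therefore number the edges of $Q$ so that increasing arcs match pairs $(i,i)$ and decreasing arcs match pairs $(i+1,i)$. The matched pairs then run through \eqref{EQN:List}, and each double prevertex omits exactly one entry. In particular, no two omitted entries are adjacent.

\textit{Step 2: the omitted pairs are those with $G_{ij}\le0$.} Matched pairs have $G_{ij}>0$ by Proposition \ref{PROP:Edge}. Consider a double prevertex between arcs that match $(\tau_-,\sigma_-)$ and $(\tau_+,\sigma_+)$. The omitted pair is $(\tau_+,\sigma_-)$ if the arcs are increasing, and $(\tau_-,\sigma_+)$ if they are decreasing.

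In case (a), let $v_\pm$ be the limiting unit directions of $dz$ on the two sides. By \eqref{EQN:Corner}, $v_-\cdot v_+=\cos\frac{\pi(1+\nu)}2<0$. Up to positive factors, $\tau_\pm=(I+K_{\omega_0})v_\pm$ and $\sigma_\pm=(I-K_{\omega_0})v_\pm$. For all vectors $v,\tilde v$ we have
\begin{equation}\label{EQN:Inner}
(I+K_{\omega_0})v\cdot(I-K_{\omega_0})\tilde v=(1-|\omega_0|^2)\,v\cdot\tilde v .
\end{equation}
So both $\tau_+\cdot\sigma_-$ and $\tau_-\cdot\sigma_+$ are negative.

In case (b), $g$ tends to an endpoint of each geodesic. If the arcs are increasing, then $r\to\infty$ as $\xi\uparrow0$ and $r\to0$ as $\xi\downarrow0$. Thus $-\bar\sigma_-/\sigma_-=\bar\tau_+/\tau_+$, which means $\tau_+\cdot\sigma_-=0$. If they are decreasing, we get $\tau_-\cdot\sigma_+=0$ in the same way.

\textit{Step 3: $c_{-1}<0<c_0$.} Suppose first that every pair $(i,i)$ is matched. On edge $i$ of $P$, an initial part $0\le s<s_0$, possibly empty, is mapped into edge $i-1$ of $Q$. On the rest, $t(s)$ is strictly convex with $t(s_0)=0$ and $t(1)\le1$, so $t(s)<s$ for $s_0<s<1$. Thus, at each interior point $p$ of the edge, $L_0p-Tp$ is a nonzero, nonnegative combination of edge vectors matched with $\tau_i$. Since $T$ is a gradient,
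\[
|P|\curl L_0=\oint_{\partial P}(L_0p-Tp)\cdot dp>0 ,
\]
so $c_0>0$. If every pair $(i+1,i)$ is matched, the same argument with $t(s)$ concave applies to $Tp-L_{-1}p$ and gives $c_{-1}<0$. This settles the case in which nothing is omitted. Three cases remain, and in each we may shift both indices by the same amount.

Suppose that only pairs $(i+1,i)$ are omitted, one of them being $(2,1)$. Then $c_0>0$. For $n=4$ we have $c_{-1}=-G_{22}-G_{11}<0$. For $n=3$ we have $c_1=G_{33}-G_{21}>0$, so $c_{-1}=-c_0-c_1<0$.

Suppose that only pairs $(i,i)$ are omitted, one of them being $(3,3)$. Then $c_{-1}<0$. For $n=4$ we have $c_0=G_{21}+G_{14}>0$. For $n=3$ we have $c_1=G_{33}-G_{21}<0$, so $c_0>0$.

Suppose finally that pairs of both kinds are omitted. For $n=4$ the pattern of omissions has period $4$ in the list, so two omitted entries would be adjacent, which is impossible. For $n=3$ the omitted entries are two opposite ones, say $(2,2)$ and $(1,3)$. The minors
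\begin{align*}
G_{11}G_{22}-G_{12}G_{21}&=(\tau_1\wedge\tau_2)(\sigma_1\wedge\sigma_2),\\
G_{13}G_{21}-G_{11}G_{23}&=(\tau_1\wedge\tau_2)(\sigma_3\wedge\sigma_1)
\end{align*}
are positive, which forces $G_{12}<0$ and $G_{23}<0$. Hence $c_0=G_{21}-G_{12}>0$ and $c_{-1}=G_{23}-G_{11}<0$.
\end{proof}

Combining Theorem \ref{THM:Main} with Lemmas \ref{LEM:Convex} and \ref{LEM:Matching} gives the solution for every invertible affine transformation of these templates.

\begin{theorem}\label{THM:Affine}
Let $P$ be a triangle or a parallelogram, let $Q$ be an affine image of $P$ with the same area, and suppose that no $L_k$ has a symmetric positive definite linear part. Number the edges so that $c_{-1}<0<c_0$. Then the geodesics $\ell(\tau_i,\sigma_j)$, for the pairs in \eqref{EQN:List} with $G_{ij}>0$, carry the successive sides of a convex hyperbolic polygon $\Pi$, each side occurring twice when $n=4$. Moreover,
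\[
\{DT(p):p\in P\}=\{H_\omega:\omega\in\Pi\}.
\]
For a conformal map $\chi:\D\to\Pi$, let $A_\chi$ be the monic polynomial whose zeros are the preimages of the vertices of $\Pi$. A zero is double where a pair was omitted and simple otherwise. Then $T(z+\overline w)=z-\overline w$, where for some $C\in\CC$,
\begin{equation}\label{EQN:Affine}
z'(\zeta)=\frac{C}{\sqrt{A_\chi(\zeta^{n-2})\,\chi'(\zeta^{n-2})}},\qquad w'(\zeta)=\chi(\zeta^{n-2})\,z'(\zeta).
\end{equation}
For triangles, $\chi$ may be any conformal map onto $\Pi$. For parallelograms, it may be any one for which $H_{\chi(0)}$ is the value of $DT$ at the center.
\end{theorem}

The constant $C$ is found from a single edge. If $\Delta$ denotes the increment between the two prevertices of edge $1$ of $P$, then $\Delta z+\overline{\Delta w}=\tau_1$ is a real-linear equation for $C$. It is nondegenerate because $|\Delta z|^2-|\Delta w|^2=\Delta x\cdot\Delta y>0$. The constants of integration only translate $P$ and $Q$. So for triangles nothing is left undetermined. For parallelograms the only unknown is the point $\chi(0)$, whose two coordinates correspond to the side ratios of $P$ and $Q$.

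\begin{example}[Rectangles and squares]\label{EX:Square}
Let $P$ be a rectangle with sides parallel to the axes, and let $Q$ be its rotation by $\theta\in(0,\frac\pi2)$. These are the examples studied numerically in \cite{hk}. With $\sigma_j=e^{i\theta}\tau_j$ we have $c_{-1}<0<c_0$, and every $G_{ij}$ in \eqref{EQN:List} is a positive multiple of $\cos\theta$ or $\sin\theta$. So $\Pi$ is the ideal quadrilateral with vertices $\pm1$ and $\pm e^{-2i\theta}$. However small $\theta$ is, no corner is sent to a corner, and $T$ is not Lipschitz.

If $P$ is a square, then $DT(0)$ commutes with a quarter turn, so $DT(0)=I$ and $\chi(0)=0$. Thus \eqref{EQN:Affine} and \eqref{EQN:W2} give the optimal map and the distance at every angle, with no unknown parameter.
\end{example}

\begin{example}[Triangles with matched vertices]\label{EX:Hyper}
If $n=3$ and three pairs are omitted, then $\Pi$ is a hyperbolic triangle. Work in the upper half-plane with prevertices $0,1,\infty$, and write the corresponding angles of $\Pi$ as $\pi(1-2\lambda_k)$ for $k=0,1,\infty$. Then $\Xi$ is a multiple of $\xi^{-2}(1-\xi)^{-2}d\xi^3$, and $g=f_2/f_1$ is a Schwarz triangle map \cite[Chapter V]{nehari}. Here $f_1,f_2$ solve the hypergeometric equation with parameters
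\[
(a,b;c)=(\lambda_0+\lambda_1+\lambda_\infty-1,\ \lambda_0+\lambda_1-\lambda_\infty;\ 2\lambda_0).
\]
Their Wronskian is a multiple of $\xi^{-2\lambda_0}(1-\xi)^{-2\lambda_1}$, so
\[
(z,w)=C\int\xi^{\lambda_0-1}(1-\xi)^{\lambda_1-1}\,(f_1,f_2)\,d\xi .
\]
This is the classical Schwarz--Christoffel integral for a triangle with an additional hypergeometric factor.
\end{example}

\begin{example}[Equilateral triangles]
Let $P$ be equilateral with unit sides, and let $Q=e^{i\theta}P$ with $0<\theta\le\frac\pi3$. Taking $\sigma_j=e^{i\theta}\tau_j$, we have $c_{-1}<0<c_0$, $G_{jj}=\cos\theta$, and $G_{j+1,j}=\cos(\frac{2\pi}3-\theta)$.

For $\theta<\frac\pi6$, vertices go to vertices, and Step 2 above shows that case (a) holds at each of them. So $\Pi$ is a relatively compact triangle and $T$ is bi-Lipschitz. By \eqref{EQN:Inner}, the three parameters of Example \ref{EX:Hyper} satisfy $\cos^2\pi\lambda=G_{12}G_{21}/(G_{11}G_{22})$, that is,
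\[
\sin\pi\lambda=\frac{\sqrt3}{2\cos\theta}.
\]
At $\theta=\frac\pi6$, vertices still go to vertices, but $\Pi$ is an ideal triangle and $T$ is not Lipschitz. For $\theta>\frac\pi6$, $\Pi$ is an ideal hexagon and every vertex goes to an interior point of an edge.
\end{example}

\subsection{Rotations of regular polygons}

A regular polygon has isotropic covariance, so the lower bound of \cite{hk} vanishes for all rotations about its center. Halfway between two consecutive symmetries, the true distance has a closed form.

\begin{theorem}\label{THM:Regular}
Let $n\ge3$, let $P$ be the regular polygon whose vertices are the $n$-th roots of unity, and let $Q=e^{i\theta}P$ with $\theta=\pi/n$. Put $h=\cos\theta$, $a=\sin\theta$, and
\[
C=\frac{1+h}{2}\cdot\frac{\Gamma(1+\frac1n)\,\Gamma(\frac12+\frac1{2n})^2}{\sqrt\pi\,\Gamma(\frac12+\frac1n)\,\Gamma(1+\frac1{2n})^2},\qquad
\gamma=\frac{\Gamma(\frac12+\frac1n)\,\Gamma(1-\frac1n)}{\Gamma(\frac1n)\,\Gamma(\frac32-\frac1n)} .
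\]
Then $T(z+\overline w)=z-\overline w$, where $z(0)=w(0)=0$ and
\begin{equation}\label{EQN:RegularMap}
\begin{aligned}
z'&=C\;{}_2F_1\!\left(\tfrac1n,\tfrac12;\tfrac12+\tfrac1n;\zeta^{2n}\right),\\
w'&=C\gamma\,\zeta^{n-2}\,{}_2F_1\!\left(\tfrac12,1-\tfrac1n;\tfrac32-\tfrac1n;\zeta^{2n}\right).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{EQN:RegularW2}
W_2(X,e^{i\theta}X)^2=\frac2{3n}\sum_{k\ge0}\frac1{2k+1}\left(\phi_k+\frac{\pi\phi_k^2}{nha}\right)-\frac{(1-h)(2h-1)}3,
\end{equation}
where
\[
\phi_k=\frac{n-2}{n-1}\,C^2\gamma\,\prod_{j=1}^k\frac{(2nj-n+1)(2nj-1)}{(2nj+n-1)(2nj+1)} .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: the map.} Let $\epsilon=e^{i\theta}$. Multiplication by $\epsilon$ exchanges $P$ and $Q$. By uniqueness, the graph of $T$ is invariant under $(p,q)\mapsto(\epsilon q,\epsilon p)$ and under conjugation. Normalize $z(0)=0$ and $z'(0)>0$. Then $z$ and $w$ have real coefficients, and
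\[
z(\epsilon\zeta)=\epsilon z(\zeta),\qquad w(\epsilon\zeta)=-\bar\epsilon\,w(\zeta)=\epsilon^{n-1}w(\zeta).
\]
Both $x$ and $y$ are real and increasing on $[-1,1]$, so $x(1)=1$ and $y(1)=h$. By symmetry the prevertices are the $2n$-th roots of unity, and $A=\zeta^{2n}-1$.

The symmetry also shows that $\zeta^{3-n}U_1$ and $\zeta^{5-3n}U_2$ are power series in $\zeta^{2n}$. By the degree bounds in Theorem \ref{THM:Main}, $B$ is a multiple of $\zeta^{n-3}$ and $V$ is a multiple of $\zeta^{3n-5}$. With $\vartheta=\zeta\frac{d}{d\zeta}$, equation \eqref{EQN:ODE} becomes $\mathcal Lf=0$, where
\[
\mathcal L=\vartheta(\vartheta-n+2)-\zeta^{2n}\big(\vartheta(\vartheta+n+2)+\beta\big)
\]
for a constant $\beta$. By \eqref{EQN:Reflect} and $z'(0)\ne0$, some solution is asymptotic to $\zeta^{-2}$ at infinity. This forces $\beta=2n$, so
\[
\mathcal L=\vartheta(\vartheta-n+2)-\zeta^{2n}(\vartheta+2)(\vartheta+n).
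\]
Solving the two-term recurrence gives \eqref{EQN:RegularMap} for some constants $C$ and $\gamma$.

The edge of $Q$ through $y(1)$ has direction $\sigma=i$, so $g(\zeta)\to-\bar\sigma/\sigma=1$ as $\zeta\to1$. The value of $\gamma$ now follows from
\[
{}_2F_1(\alpha,\alpha';\alpha+\alpha';t)\sim\frac{\Gamma(\alpha+\alpha')}{\Gamma(\alpha)\Gamma(\alpha')}\log\frac1{1-t},\qquad t\uparrow1 .
\]
Next,
\[
\tfrac12(1+h)=z(1)=C\;{}_3F_2\!\left(\tfrac1n,\tfrac12,\tfrac1{2n};\tfrac12+\tfrac1n,1+\tfrac1{2n};1\right).
\]
Dixon's theorem \cite[Section 3.1]{bailey} states that, for $1+\frac\alpha2-b-c>0$, the series ${}_3F_2(\alpha,b,c;1+\alpha-b,1+\alpha-c;1)$ equals
\[
\frac{\Gamma(1+\frac\alpha2)\,\Gamma(1+\frac\alpha2-b-c)\,\Gamma(1+\alpha-b)\,\Gamma(1+\alpha-c)}
{\Gamma(1+\alpha)\,\Gamma(1+\alpha-b-c)\,\Gamma(1+\frac\alpha2-b)\,\Gamma(1+\frac\alpha2-c)} .
\]
Taking $(\alpha,b,c)=(\frac1n,\frac12,\frac1{2n})$ gives the value of $C$.

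\textit{Step 2: an auxiliary function.} Let $\varphi=zw'-wz'$, $\Phi=\int_0^\zeta\varphi$, and $\mathcal D=\int_\D|\varphi|^2$. We have $\varphi'=zw''-wz''$ and $\varphi''=zw'''-wz'''+U_1$. Hence $\mathcal L\varphi=\zeta^2(1-\zeta^{2n})U_1$, which is a multiple of $\zeta^{n-1}$. Comparing coefficients, and reading the first one from \eqref{EQN:RegularMap}, gives $\varphi=\sum_k\phi_k\zeta^{n(2k+1)-1}$. Therefore
\begin{equation}\label{EQN:Sums}
\Phi(1)=\sum_{k\ge0}\frac{\phi_k}{n(2k+1)},\qquad \mathcal D=\pi\sum_{k\ge0}\frac{\phi_k^2}{n(2k+1)} .
\end{equation}

\textit{Step 3: the distance.} Let $\rho=x\cdot y=|z|^2-|w|^2$ and $J=|z'|^2-|w'|^2$. Put $\mathcal M=\int_\D\rho J=|P|\,\E[X\cdot T(X)]$. Direct computation gives $J=\frac14\Delta\rho$ and $\rho J=\frac14|\nabla\rho|^2-|\varphi|^2$, and on $\partial\D$ the normal derivative satisfies $\partial_n\rho\,|d\zeta|=x\wedge dx+y\wedge dy$. Green's formula applies, since $z'$ and $w'$ have only logarithmic singularities, and it yields
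\begin{equation}\label{EQN:Green}
\mathcal M=\frac18\oint\rho\,(x\wedge dx+y\wedge dy)-\frac12\mathcal D,\qquad
\mathcal D=-\oint\im\Phi\;d\re\Phi .
\end{equation}

By symmetry the $2n$ arcs contribute equally to these integrals. On the arc from $1$ to $\epsilon$, write $x=1+i\epsilon p$ and $y=\epsilon-iq$, where $p$ increases from $0$ to $a$ and $q$ decreases from $a$ to $0$. Then
\[
\rho=h(1-pq),\qquad x\wedge dx=h\,dp,\qquad y\wedge dy=-h\,dq,
\]
and
\begin{align*}
d\Phi&=\tfrac12(y\cdot dx-x\cdot dy)+\tfrac i2(y\wedge dy-x\wedge dx)\\
&=\tfrac h2(p\,dq-q\,dp)-\tfrac{ih}2(dp+dq).
\end{align*}
Since $\Phi(1)$ is real and $\Phi(\epsilon)=-\Phi(1)$, it follows that
\[
\im\Phi=-\tfrac h2(p+q-a),\qquad h\int(p\,dq-q\,dp)=-4\Phi(1).
\]
Let $\mathcal I=\int pq\,(dp-dq)$. As $pq$ vanishes at both ends of the arc, integration by parts gives $\int(p+q)(p\,dq-q\,dp)=-3\mathcal I$. Using $|P|=nha$, the identities \eqref{EQN:Green} become
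\[
\mathcal M=\tfrac12h|P|-\tfrac14nh^2\mathcal I-\tfrac12\mathcal D,\qquad
\mathcal D=2|P|\Phi(1)-\tfrac32nh^2\mathcal I .
\]
Eliminating $\mathcal I$, we obtain
\[
\E[X\cdot T(X)]=\frac h2-\frac{\Phi(1)}3-\frac{\mathcal D}{3|P|}.
\]
Finally, $\E|X|^2=(1+2h^2)/6$ and $W_2(X,e^{i\theta}X)^2=2\E|X|^2-2\E[X\cdot T(X)]$. Substituting \eqref{EQN:Sums} gives \eqref{EQN:RegularW2}.
\end{proof}

\begin{example}
Let $X$ be uniform on $[-\frac12,\frac12]^2$. This square has circumradius $1/\sqrt2$, so we halve the value of \eqref{EQN:RegularW2} for $n=4$ and find
\[
W_2(X,e^{i\pi/4}X)^2\approx0.007437,\qquad W_2(X,e^{i\pi/4}X)\approx0.08624 .
\]
For $[0,1]^2$ rotated about the origin, the difference of the means adds $1-\cos\frac\pi4$ to the squared distance. That term is exactly the lower bound of \cite{hk}, so the relative error of their bound for $W_2$ at this angle is about $1.25\%$.
\end{example}

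\section{Conclusion}

We have shown that the optimal map between any two convex polygons is given by a formula of Schwarz--Christoffel type. For affine images of triangles and rotations of squares, the formula involves only the Riemann map onto an explicit hyperbolic polygon. For a regular $n$-gon rotated by $\pi/n$, it leads to a closed form for the Wasserstein distance. These solutions also provide exact test cases for numerical transport solvers in which the Hessian is unbounded. Some questions remain open:
\begin{itemize}
\item Can the constants in Theorem \ref{THM:Main}, and the pattern of matched edges, be computed efficiently when $N$ is large?
\item Is there a similar formula for nonconvex polygons, such as block letters, where the optimal map may be discontinuous?
\item Does the distance between a square and its rotation reduce to a single hypergeometric series at angles other than $\pi/4$?
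\end{itemize}

\end{document}
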